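# Adaptive Wavelet Methods for Elliptic Operator Equations – Sharp Rates Beyond the Compressibility Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Dahmen and DeVore proved that a symmetric elliptic operator equation can be solved at the rate $N^{-s}$ of best $N$-term wavelet approximation, in $O(N)$ arithmetic operations, if $s<s^*=\min\{\sigma/d-1/2,\ \beta/d-1\}$. Here $\sigma>d/2$ and $\beta>d$ measure the decay of the stiffness matrix in scale and in space. We keep this decay assumption and assume unit-cost access to the matrix entries and to the ordered data. For every $s>0$ we determine, up to logarithmic factors, the best worst-case error for a given amount of work, both for deterministic and for randomized algorithms. The algorithms attaining it take a work budget as input and do not use $s$. The deterministic rate exceeds $s^*$ for every $s>s^*$. A randomized algorithm also reaches a prescribed accuracy in optimal complexity, with high probability and without logarithmic loss, for all $s<\bar s=\min\{\sigma,\beta\}/d-1/2$. This enlarges the range when $\beta<\sigma+d/2$. Finally, $\bar s$ is the exact compressibility index of the matrix class.

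**AMS subject classification:** 41A25, 41A46, 65C05, 65N12, 65Y20.

**Key Words:** Elliptic operator equations, quasi-sparse matrices, best $N$-term approximation, thresholding, random sampling, lower bounds.

## 1 Introduction

### 1.1 Background

In a suitably scaled wavelet basis, a symmetric elliptic equation on a $d$-dimensional domain becomes a well conditioned system $Au=f$ in $\ell_2$. Let $\mathcal A^s$ be the class of sequences whose best $N$-term approximation error is $O(N^{-s})$. A solver is computationally optimal of order $s$ if it reaches accuracy $\epsilon$ in $O(\epsilon^{-1/s})$ operations whenever $u\in\mathcal A^s$.

The main theorem of Cohen, Dahmen and DeVore [7, Theorem 7.6, Corollary 7.7] provides such a solver, apart from the cost of sorting. It applies to matrices with decay exponents $\sigma>d/2$ and $\beta>d$, see (2.1). With $a:=\sigma/d$ and $b:=\beta/d$, its range is
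$$s<s^*:=\min\{a-\tfrac12,\ b-1\}. \tag{1.1}$$
The restriction comes from approximating $A$ by sparse truncations. For solutions of higher order the theorem gives no rate above $s^*$.

### 1.2 Later developments

Several other restrictions of [7] have been lifted. Symmetry and definiteness were removed in [8], and coarsening in [12]. The logarithmic cost of sorting was removed by Barinka and by Metselaar, see the survey [20]. These results all retain a compressibility condition of the type (1.1).

Larger ranges have been obtained from additional structure. Examples are the piecewise smoothness of spline wavelets [19, 9] and the evaluation of residuals on trees [21, 2]. To our knowledge, (1.1) has not been improved under the decay assumption alone, and the attainable rate for $s>s^*$ has not been determined.

Randomization is known to help in related problems. Heinrich [14] found the Monte Carlo complexity of Fredholm equations with smooth kernels and data. Weare and Webber [22] analyze a Richardson iteration with randomly sparsified iterates, which reads whole columns and assumes contractivity in $\ell_1$.

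### 1.3 The objectives

Our aim is to find the best rate for all $s>0$. Put
$$g:=\min\{a,b\},\qquad \bar s:=g-\tfrac12,\qquad \Delta:=(s-\bar s)_+ ,$$
and define
$$\begin{aligned}
\chi_{\rm det}&:=1+\max\Big\{\frac{\Delta}{g},\ \frac{\Delta}{\Delta+b-1},\ \frac{s-b+1}{s+b-1}\Big\}, & r_{\rm det}(s)&:=s/\chi_{\rm det},\\
\chi_{\rm ran}&:=1+\max\Big\{\frac{\Delta}{g},\ \frac{\Delta}{\Delta+b-\frac12}\Big\}, & r_{\rm ran}(s)&:=s/\chi_{\rm ran}.
\end{aligned}\tag{1.2}$$
Under the decay and access assumptions of §2 we prove the following.

**(a)** Given a budget $M$, a deterministic algorithm uses $O(M)$ operations and has error $O(M^{-r_{\rm det}(s)})$, up to logarithms, for every $s$ with $u\in\mathcal A^s$. Its randomized version attains $r_{\rm ran}(s)$ with high probability. The output is also near-best for its length (Theorem 6.3).

**(b)** Given a tolerance, a randomized algorithm meets it with high probability and is computationally optimal for every $s<\bar s$, with no logarithmic loss (Theorem 5.1).

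**(c)** No algorithm that accesses $A$ through its entries has better exponents than (1.2) on the whole matrix class (Theorem 7.1).

**(d)** The matrices of [7] are compressible of every order $s<\bar s$, and in general of no order above $\bar s$ (Corollary 3.3). This follows from a converse, for symmetric nonnegative matrices, to the fact that compressibility implies boundedness on sequence spaces (Theorem 3.2).

The gain in (a) occurs for all $\sigma$ and $\beta$:
$$r_{\rm ran}(s)\ge r_{\rm det}(s)>s^*\qquad\text{for every } s>s^*. \tag{1.3}$$
Indeed, each positive fraction in (1.2) has numerator at most $s-s^*$ and denominator larger than $s^*$, so that $\chi_{\rm det}<s/s^*$. Both rates tend to $\bar s+1/2$ as $s\to\infty$.

The range in (b) is larger than (1.1) exactly when $\beta<\sigma+d/2$, and it is larger by $1/2$ when $\beta\le\sigma$. For $\sigma=\beta=3d/2$ the rates are as follows.

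| $s$ | $1$ | $3/2$ | $2$ | $s\to\infty$ |
|---|---|---|---|---|
| limit $s^*$ of [7] | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $r_{\rm det}$ | $3/4$ | $1$ | $6/5$ | $3/2$ |
| $r_{\rm ran}$ | $1$ | $9/8$ | $6/5$ | $3/2$ |

Two observations account for the gain. First, an iteration that keeps $O(N)$ coefficients needs its residual to be accurate only on sets of $O(N)$ indices, which can be much cheaper than accuracy in $\ell_2$. Second, distant interactions can be sampled rather than discarded, so that their errors no longer add coherently.

Several tools are borrowed.

- The dyadic multiplication scheme is from [7], and the outer loop of §5 is from [8].
- Iterative hard thresholding is analyzed in [4], and with an enlarged support in [15]. Measuring perturbations on the largest entries is customary there, see also [6].
- Entrywise sampling of matrices goes back to [1], see also [5].
- The selection rule in §6.2 adapts that of Goldenshluger and Lepski [13].
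- The lower bounds use adversary arguments and Bakhvalov's averaging method, see [18].

### 1.4 Organization of the paper

In §2 we fix the assumptions. Matrix compression is studied in §3, and §4 develops two multiplication routines. The algorithm for a prescribed accuracy is given in §5. The algorithm for a prescribed budget and the main result are in §6. The lower bounds are proved in §7.

## 2 The Setting

### 2.1 Assumptions on the operator and the basis

Let $\{\psi_\lambda\}_{\lambda\in\nabla}$ be a wavelet basis on a bounded domain or manifold $\Omega$ of dimension $d$. We write $|\lambda|\ge0$ for the level of $\lambda$, $\nabla_j$ for the indices of level $j$, and
$$d(\lambda,\mu):=2^{\min\{|\lambda|,|\mu|\}}\operatorname{dist}(\operatorname{supp}\psi_\lambda,\operatorname{supp}\psi_\mu).$$
We work with the preconditioned system $Au=f$ of [7, §2], and exclude the trivial case $f=0$. The symbol $\|\cdot\|$ denotes the norm of $\ell_2(\nabla)$, which is equivalent to the energy norm, and also the spectral norm.

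**(A1)** $A$ is symmetric, with spectrum in $[c_1,c_2]$, where $c_1>0$.

**(A2)** $A$ belongs to the class $\mathcal A_{\sigma,\beta}$ for some $\sigma>d/2$, $\beta>d$. That is,
$$|A_{\mu\lambda}|\le c_AE_{\mu\lambda},\qquad E_{\mu\lambda}:=2^{-\sigma||\mu|-|\lambda||}(1+d(\lambda,\mu))^{-\beta}. \tag{2.1}$$

**(A3)** One has $\#\nabla_j\sim2^{jd}$. For $l\in\mathbb Z$ and $k\ge0$, the shell
$$S_{l,k}(\lambda):=\{\mu:\ |\mu|=|\lambda|+l,\ \ 2^k\le1+d(\lambda,\mu)<2^{k+1}\}$$
has at most $m_{l,k}:=c_02^{d(k+l_+)}$ elements. Here $c_0\in\mathbb N$ and $l_\pm:=\max\{\pm l,0\}$.

Assumption (A3) is the usual counting property of compactly supported wavelets. Constants $C,c$ may depend on $s$ and on the constants in the assumptions, but not otherwise on $A$ or $f$. We write $\log$ for $\log_2$.

Let $A^{l,k}$ retain the entries $A_{\mu\lambda}$ with $\mu\in S_{l,k}(\lambda)$. Whenever $l,k$ are fixed, we put
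$$L:=2^{d|l|},\qquad K:=2^{dk},\qquad \alpha_{l,k}:=c_AL^{-a}K^{-b}.$$
The entries of $A^{l,k}$ are bounded by $\alpha_{l,k}$. There are at most $m_{l,k}$ of them in a column and $m_{-l,k}$ in a row. Schur's lemma gives
$$\|A^{l,k}\|\le c_0c_AL^{1/2-a}K^{1-b}, \tag{2.2}$$
so $A=\sum A^{l,k}$ converges geometrically. In the other direction, the majorant $E$ contains large full blocks.

**Lemma 2.1** *For integers $1\le t\le R$ there are disjoint sets $S,T\subset\nabla$ with $\#S=t$, $\#T=R$ and $E_{\mu\lambda}\ge c\,t^{-b}(R/t)^{-g}$ on $T\times S$.*

**Proof:** Choose levels $j<j'$ with $t\le\#\nabla_j\le Ct$ and $R\le\#\nabla_{j'}\le CR$, and take $S\subset\nabla_j$, $T\subset\nabla_{j'}$. Since $\Omega$ is bounded, $1+d(\lambda,\mu)\le C2^j$ on $T\times S$. Hence $E_{\mu\lambda}\ge c\,t^{-b}(R/t)^{-a}$ there, which settles the case $g=a$. If $g=b$, apply this construction to the pair $(R,R)$ and keep only $t$ elements of $S$. □

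### 2.2 $N$-term approximation

Let $\sigma_n(v)$ be the distance in $\ell_2$ from $v$ to the vectors with at most $n$ nonzero entries. The quasi-norm of $\mathcal A^s$ is
$$\|v\|_s:=\sup_{n\ge0}(n+1)^s\sigma_n(v).$$
Since $\sigma_m(v)\le\sigma_m(u)+\|u-v\|$, we have
$$\|v\|_s\le\|u\|_s+n^s\|u-v\|\qquad\text{if }\#\operatorname{supp}v\le n. \tag{2.3}$$

Order the entries of $v$ by decreasing modulus. The *dyadic part* $v^j$, $j\ge0$, retains those of ranks $2^j,\dots,2^{j+1}-1$. Then
$$\Big\|\sum_{i\ge j}v^i\Big\|\le2^{-js}\|v\|_s,\qquad \|v^j\|_{\ell_\infty}\le C2^{-j(s+1/2)}\|v\|_s. \tag{2.4}$$
We also use the norm
$$\|v\|_{(N)}:=\sup_{\#\Lambda\le N}\|v|_\Lambda\|\le\min\{\|v\|,\ \sqrt N\,\|v\|_{\ell_\infty}\}.$$

### 2.3 Computational assumptions

**(N1)** The number $\|f\|$ is known. The entries of $f$, with their indices, can be read in order of decreasing modulus at unit cost each.

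**(N2)** Any entry of $A$ can be evaluated at unit cost.

**(N3)** The constants in (A1)–(A3) are known. Each shell is available as a list of length $m_{l,k}$, padded with blanks, and any item of the list can be found at unit cost.

These are concrete forms of the assumptions in [7, §6]. There the data are sorted in advance and the positions of the significant matrix entries are taken as known. In (N3) we require direct access to these positions.

We count as one operation an arithmetic operation, a comparison, an evaluation of an elementary function, or an access to a stored coefficient. Randomized algorithms may also draw uniformly from a finite list at unit cost.

By linear-time selection [3] and repeated halving, the dyadic parts of a finitely supported $v$ are found in time proportional to its length. The same holds for the shortest best $n$-term approximation of $v$ with error at most $\eta$, which we call **COARSE**$[v,\eta]$. The corresponding approximation of $f$ is called **RHS**$[\eta]$. It has at most $(\|f\|_s/\eta)^{1/s}$ entries, and by (N1) it is found in time proportional to its length plus one.

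## 3 Compression of Quasi-Sparse Matrices

### 3.1 Boundedness implies compressibility

Following [7], write $B\in\mathcal B_s$ if there are a summable sequence $(\gamma_j)$ and matrices $B_j$, with at most $\gamma_j2^j$ nonzero entries per row and column, such that $\|B-B_j\|\le\gamma_j2^{-js}$. Truncation gives $\mathcal A_{\sigma,\beta}\subset\mathcal B_s$ for $s<s^*$. We do better by also changing the values of the retained entries.

We use the following theorem of Kyng, Luh and Song [16, Theorem 1.4], which refines [17]. *Let $\xi_e$ be finitely many independent scalar random variables with finite range, and let $x_e\in\mathbb R^m$. Then some outcome satisfies*
$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)x_ex_e^T\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(x_ex_e^T)^2\Big\|^{1/2}. \tag{3.1}$$
For finite nonnegative matrices, a version of the next lemma appears in [23, Lemma 3.4].

**Lemma 3.1** *Let all absolute row and column sums of $B$ be at most $\Gamma$, and let $n\ge1$ be real. There is a matrix $\tilde B$ with at most $10n$ nonzero entries per row and column such that $\|B-\tilde B\|\le8\Gamma n^{-1/2}$.*

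**Proof:** First let $B$ be finite, and put $\eta:=\Gamma/n$. Keep the entries of modulus larger than $\eta$. There are at most $n$ of them in any row or column.

For each other position $e=(\mu,\lambda)$ with $B_e\ne0$, let $\xi_e\in\{0,1\}$ have mean $|B_e|/\eta$. Put $x_e:=(\mathbf e_\mu,\operatorname{sgn}(B_e)\mathbf e_\lambda)$, where $\mathbf e_\mu$ denotes a coordinate vector. Then
$$(x_ex_e^T)^2=2x_ex_e^T\preceq4\operatorname{diag}(x_ex_e^T).$$
Also $\operatorname{Var}\xi_e\le\mathbb E\xi_e$, and the means sum to at most $n$ along every row and column. So the right side of (3.1) is at most $8\sqrt n$.

Take an outcome satisfying (3.1) and set $\tilde B_e:=\eta\,\xi_e\operatorname{sgn}(B_e)$. The diagonal of the matrix on the left of (3.1) shows that at most $n+8\sqrt n\le9n$ positions are selected in each row and column. Its off-diagonal block gives $\|B-\tilde B\|\le8\eta\sqrt n$.

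For infinite $B$, apply this to an exhausting sequence of finite sections. A subsequence of the approximants converges entrywise, and the limit inherits both bounds. □

**Theorem 3.2** *Let $0<p<2$. Let $F$ be a symmetric matrix with nonnegative entries which is bounded on $\ell_p$, and let $|B_{\mu\lambda}|\le F_{\mu\lambda}$. For every $n\ge1$ there is a matrix $B_n$ with at most $C_pn$ nonzero entries per row and column such that*
$$\|B-B_n\|\le C_p\|F\|_{\ell_p\to\ell_p}\,n^{-s},\qquad s:=1/p-1/2.$$

**Proof:** Normalize $\|F\|_{\ell_p\to\ell_p}=1/2$.

Suppose $p\le1$. All rows and columns of $B$ lie in the unit ball of $\ell_p$. Keep the entries of modulus above $n^{-1/p}$, at most $n$ per row and column. The remainder has absolute row and column sums at most $n^{1-1/p}$, and Lemma 3.1 gives the assertion.

Now let $1<p<2$, with conjugate exponent $p'$. We construct Schur weights as in [11]. On nonnegative sequences define
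$$\Psi(w):=\big(F(Fw)^{p-1}\big)^{1/(p-1)},$$
with powers taken entrywise. This map is monotone. Since $F$ has norm $1/2$ on $\ell_{p'}$ as well, $\|\Psi(w)\|_{\ell_p}\le\frac12\|w\|_{\ell_p}$. Starting from a positive $w_0\in\ell_p$, the sequence $w_{i+1}:=w_0+\Psi(w_i)$ therefore increases to some $w\in\ell_p$ with $\Psi(w)\le w$.

Where $F_{\mu\lambda}>0$, put $\varrho_{\mu\lambda}:=w_\lambda/(Fw)_\mu$. Then
$$\sum_\lambda F_{\mu\lambda}\varrho_{\mu\lambda}\le1,\qquad \sum_\mu F_{\mu\lambda}\varrho_{\mu\lambda}^{1-p}\le1. \tag{3.2}$$
Partition these positions into the sets
$$G_i:=\{2^{i/p}<\varrho_{\mu\lambda}\le2^{(i+1)/p}\},\qquad G_i':=\{\varrho_{\mu\lambda}\le1,\ (\lambda,\mu)\in G_i\},\qquad i\ge0,$$
and the symmetric set $G$ on which $\varrho_{\mu\lambda}\le1$ and $\varrho_{\lambda\mu}\le1$.

By (3.2) and symmetry, $B|_G$ has absolute row and column sums at most one. Lemma 3.1 approximates it with error $8n^{-1/2}\le8n^{-s}$.

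The matrix $B|_{G_i}$ has absolute row sums at most $2^{-i/p}$ and absolute column sums at most $2^{1+i/p'}$. The same holds for the transpose of $B|_{G_i'}$. Both have norm at most $\sqrt2\,2^{-is}$, so discarding those with $2^i>n$ costs $C_pn^{-s}$.

For $2^i\le n$, apply Lemma 3.1 with $n_i:=n(2^i/n)^{1/p'}\ge1$. The error is at most
$$16\cdot2^{i/p'}n_i^{-1/2}=16\,n^{-s}(2^i/n)^{1/(2p')}.$$
These errors sum to at most $C_pn^{-s}$, and $\sum n_i\le C_pn$. □

For convolution matrices, this gain over truncation corresponds to known results on $n$-term trigonometric approximation in $L_\infty$, see [10].

**Corollary 3.3** *Under (A3), the inclusion $\mathcal A_{\sigma,\beta}\subset\mathcal B_s$ holds for $0<s<\bar s$ and fails for $s>\bar s$.*

**Proof:** Let $s+1/2<1/p<g$. The norm on $\ell_p$ of the block $E^{l,k}$ is at most $CL^{1/p-a}K^{1/p-b}$ if $p\le1$. By interpolation between $\ell_1$ and $\ell_\infty$, it is at most $CL^{1/p-a}K^{1-b}$ if $1<p<2$. Both bounds decay geometrically, so $E$ is bounded on $\ell_p$. Apply Theorem 3.2 with $n=2^{(1-\vartheta)j}$ and a small $\vartheta>0$.

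Conversely, if $E\in\mathcal B_s$, then its columns are uniformly bounded in $\mathcal A^s$. By Lemma 2.1 with $t=1$, for every $R$ some column has $R$ entries of size at least $cR^{-g}$. Hence $s+1/2\le g$. □

Thus the deterministic algorithm of [7] is optimal of any order $s<\bar s$ if these sparse approximants are supplied to it. Their positions depend on the values of $A$, however, and the proof does not find them efficiently. The rest of the paper does not assume that they are available.

### 3.2 Random compression

For computation it suffices to approximate $A$ on one vector at a time.

**Proposition 3.4** *For every $n\in\mathbb N$ there is a random matrix $\tilde A_n$, each column of which is generated in at most $Cn$ operations, such that for every finitely supported $v$*
$$\big(\mathbb E\|(A-\tilde A_n)v\|^2\big)^{1/2}\le\phi(n)\|v\|,\qquad \phi(n):=C_1n^{-\bar s}(1+\log n)^{4\bar s+2}.$$
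*The constant $C_1$ can be computed from $d,\sigma,\beta,c_0,c_A$.*

**Proof:** For each block put $\omega:=(1+|l|)^2(1+k)^2$, $q:=\lfloor n/\omega\rfloor$ and $m:=m_{l,k}$. There are three cases.

1. If $q<L$, discard the block.
2. If $q\ge L$ and $q\ge m$, keep it.
3. If $L\le q<m$, draw in each column $q$ independent uniform items from the shell list. Add the corresponding entries with weight $m/q$. Different columns use independent draws.

Since $\sum_{l,k}\omega^{-1}<\infty$, a column costs $O(n)$ operations.

Let $0\le s<\bar s$ and $\|v\|=1$. The constants below do not depend on $s$. In case 1 we have $n/\omega<L$, so by (2.2) the error is at most
$$C(\omega/n)^sL^{s+1/2-a}K^{1-b}.$$
In case 3 the column errors are independent and centered. The root mean square error is therefore at most
$$\frac{m\,\alpha_{l,k}}{\sqrt q}\le CL^{1-a}K^{1-b}q^{-1/2}=Cq^{-s}L^{s+1/2-a}K^{1-b}(q/L)^{s-1/2}.$$
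Here $1\le q/L\le c_0K$ and $q\ge n/(2\omega)$. In both cases the error is thus at most
$$C(\omega/n)^s(LK)^{-\min\{\bar s-s,\ b-1\}}.$$
Summing over $l,k$ gives $Cn^{-s}(\bar s-s)^{-4\bar s-2}$. Now choose $\bar s-s=\bar s/(1+\log n)$. □

## 4 Matrix/Vector Multiplication

Throughout, $0<\delta\le1/2$ is a failure probability, and every call of a routine uses fresh random choices.

### 4.1 Medians

We use the standard median device for reducing failure probabilities.

**Lemma 4.1** *Let $h$ be odd. Let $y_1,\dots,y_h$ be independent, finitely supported random vectors with $\mathbb E\|y-y_i\|^2\le\eta^2/64$, and let $\bar y$ be their coordinatewise median. Then*
$$\mathbb P(\|y-\bar y\|>\eta)\le e^{-h/15},\qquad \#\operatorname{supp}\bar y\le2\max_i\#\operatorname{supp}y_i.$$
*The median is computed in $O(h+\sum_i\#\operatorname{supp}y_i)$ operations.*

**Proof:** Call $i$ good if $\|y-y_i\|\le\eta/2$. This has probability at least $15/16$. By Hoeffding's inequality, at least $3h/4$ indices are good, except with probability $e^{-2h(3/16)^2}\le e^{-h/15}$.

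In each coordinate, at least $h/2$ of the $y_i$ have an error at least as large as that of $\bar y$. At least $h/4$ of these are good. Hence
$$\tfrac h4\|y-\bar y\|^2\le\sum_{i\text{ good}}\|y-y_i\|^2\le\tfrac h4\eta^2.$$
A median vanishes unless more than $h/2$ of the values are nonzero. This gives the other two claims. □

### 4.2 Approximation in $\ell_2$

We insert the matrices of Proposition 3.4 into the scheme of [7, §3.3]. With $n_i:=\lceil2^i/i^2\rceil$, put
$$w_J:=\sum_{j<J}\tilde A_{n_{J-j}}v^j,\qquad \mathcal E_J:=c_2\Big\|\sum_{j\ge J}v^j\Big\|+\sum_{j<J}\phi(n_{J-j})\|v^j\|.$$

**APPLY** $[v,\eta,\delta]\to w$

**(i)** Find the least $J\ge0$ with $\mathcal E_J\le\eta/8$.

**(ii)** Return the median of $h$ independent copies of $w_J$, where $h$ is the least odd integer with $h\ge15\ln(1/\delta)$.

**Properties 4.2** *For finitely supported $v$, one has $\|Av-w\|\le\eta$ with probability at least $1-\delta$. For $0<s<\bar s$ the following always hold.*

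*(i) $\#\operatorname{supp}w\le C(\|v\|_s/\eta)^{1/s}$.*

*(ii) The number of operations is at most $C\big(1+\#\operatorname{supp}v+(\|v\|_s/\eta)^{1/s}\big)\log(2/\delta)$.*

*Moreover, $\|Av\|_s\le C\|v\|_s$ for all $v\in\mathcal A^s$.*

**Proof:** By Minkowski's inequality, $\mathbb E\|Av-w_J\|^2\le\mathcal E_J^2$. Lemma 4.1 gives the error bound.

The cost and the length of $w_J$ are at most $C\sum_{j<J}2^jn_{J-j}\le C2^J$. By (2.4),
$$\mathcal E_J\le2^{-Js}\|v\|_s\Big(c_2+\sum_{i\ge1}2^{is}\phi(n_i)\Big)\le C2^{-Js}\|v\|_s.$$
So either $J=0$ and $w=0$, or $2^J\le C(\|v\|_s/\eta)^{1/s}$. Step (i) costs $O(1+\#\operatorname{supp}v+J^2)$. This proves (i) and (ii).

For any $v\in\mathcal A^s$ and any $J$, some outcome of $w_J$ lies within $\mathcal E_J$ of $Av$. Hence $\sigma_{C2^J}(Av)\le C2^{-Js}\|v\|_s$, which is the last claim. □

### 4.3 Approximation on the largest entries

The next routine approximates $Av$ in the weaker norm $\|\cdot\|_{(N)}$, for $\#\operatorname{supp}v\le N$. It has a deterministic and a randomized version, and we write $\chi$ and $r$ for the corresponding exponents in (1.2). *For deterministic versions, here and in §6, the parameter $\delta$ is ignored, all assertions hold with certainty, and factors $\log(2/\delta)$ are omitted.*

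Consider one piece $y:=A^{l,k}v^j$, where $n:=2^j\le N$. Put
$$t:=\min\{n,K\},\qquad R:=2^{dl_+}\max\{n,K\},\qquad \zeta:=\alpha_{l,k}\|v^j\|_{\ell_\infty},$$
$$D:=c_0\,2^{dl_-/2}\,\zeta\,t\,\min\{N,R\}^{1/2}. \tag{4.1}$$
The vector $y$ is a sum of $nm_{l,k}=c_0tR$ *terms* $A_{\mu\lambda}v_\lambda\mathbf e_\mu$, each of norm at most $\zeta$. Blanks, and missing entries of $v^j$, count as zero terms.

**TOP** $[v,N,\eta,\delta]\to w$

**(i)** If $v=0$, return $0$. Otherwise find the least $J\ge0$ for which the bounds (2.2), summed over $\max\{|l|,k\}>J$, total at most $\eta/(2\|v\|)$. Let $\mathcal T$ be the set of triples $(j,l,k)$ with $2^j\le N$ and $|l|,k\le J$. Put $\eta':=\eta/(2\#\mathcal T)$.

**(ii)** For each triple in $\mathcal T$, omit $y$ if $D\le\eta'$. Otherwise proceed as follows.

- *Deterministic version.* Compute $y$ exactly.
- *Randomized version.* Put $q:=\lceil64(D/\eta')^2\rceil$. If $q\ge t$, compute $y$ exactly. If $q<t$, let $\tilde y$ be $c_0tR$ times the mean of $qR$ independent, uniformly drawn terms. Replace $y$ by the median of $h$ independent copies of $\tilde y$, where $h$ is the least odd integer with $h\ge15\ln(c_0tR\,\#\mathcal T/\delta)$.

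**(iii)** Return the sum $w$ of the computed pieces.

**Properties 4.3** *With probability at least $1-\delta$, one has $\|Av-w\|_{(N)}\le\eta$. For every $s>0$, the number of operations, and hence $\#\operatorname{supp}w$, is always at most*
$$CZ^{\chi}(\log Z)^C\log(2/\delta),\qquad Z:=2+N+(\|v\|_s/\eta)^{1/s}.$$

**Proof:** *Accuracy.* It suffices to show that each piece is approximated within $\eta'$ in $\|\cdot\|_{(N)}$, except with probability $\delta/\#\mathcal T$.

A coordinate of $y$ receives at most
$$t':=\min\{n,m_{-l,k}\}\le c_02^{dl_-}t$$
nonzero terms. If $R>N$, we even have $t'\le c_0t$. This is clear for $l\ge0$. For $l<0$, the inequality $R>N\ge n$ forces $K>n$, so that $t=n$.

Suppose $R\le N$. Then
$$\|y\|^2\le\|y\|_{\ell_\infty}\|y\|_{\ell_1}\le t'\zeta\cdot c_0tR\zeta\le D^2,\qquad \mathbb E\|y-\tilde y\|^2\le\frac{(c_0tR\zeta)^2}{qR}\le\frac{D^2}{q}\le\frac{\eta'^2}{64}.$$
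The first bound covers an omitted piece. The second, with Lemma 4.1, covers a sampled one.

Suppose $R>N$. Then $\|y\|_{(N)}\le\sqrt N\,c_0t\zeta\le D$, which covers an omitted piece. Each coordinate of $\tilde y$ is unbiased, with variance at most
$$\frac{t'}{c_0tR}\cdot\frac{(c_0tR\zeta)^2}{qR}\le\frac{D^2}{Nq}\le\frac{\eta'^2}{64N}.$$
Apply Lemma 4.1 to each of the at most $c_0tR$ coordinates that receive a term. Except with probability $\delta/\#\mathcal T$, all medians are accurate within $\eta'/\sqrt N$, as required.

*Cost.* By (2.2), $J\le C\log Z$. Therefore $\#\mathcal T\le C(\log Z)^3$ and $h\le C\log Z\log(2/\delta)$.

Put $\gamma:=\min\{g,s+\frac12\}=s+\frac12-\Delta$. In the identity
$$R/t=2^{dl_+}\,(K/t)\,(n/t)$$
all three factors are at least one. Using $a>1/2$ and (2.4), we get
$$2^{dl_-/2}\zeta\le C\|v\|_s\,2^{-dl_+a}K^{-b}n^{-s-1/2}\le C\|v\|_s\,(R/t)^{-\gamma}\,t^{-b-s-1/2}.$$
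Let $N_1:=\max\{N,(C\|v\|_s/\eta')^{1/s}\}$ with a sufficiently large $C$. Then $N_1\le CZ(\log Z)^{3/s}$, and (4.1) gives
$$D/\eta'\le N_1^s\,t^{-(\Delta+b-1)}R^{-\gamma}\min\{N_1,R\}^{1/2}. \tag{4.2}$$

For a piece with $D>\eta'$, define
$$\begin{array}{lll} x:=t, & \nu:=\Delta+b-1 & \text{(deterministic)},\\ x:=\min\{t,(D/\eta')^2\}, & \nu:=\Delta+b-\tfrac12 & \text{(randomized)}.\end{array} \tag{4.3}$$
The piece costs $O(xR)$ operations in the first version and $O(hxR)$ in the second. In both, (4.2) implies
$$1\le x\le R,\qquad x^\nu R^\gamma\le N_1^s\min\{N_1,R\}^{1/2}.$$
We show that these inequalities force $xR\le N_1^\chi$.

If $R\ge N_1$, then $x^\nu(R/N_1)^\gamma\le N_1^\Delta$, so $xR\le N_1^{1+\Delta/\min\{\nu,\gamma\}}$. This is at most $N_1^\chi$, because $\gamma=g$ whenever $\Delta>0$.

If $R<N_1$ and $\nu\ge\gamma-\frac12$, then
$$(xR/N_1)^\nu\le x^\nu(R/N_1)^{\gamma-1/2}\le N_1^\Delta,$$
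so $xR\le N_1^{1+\Delta/\nu}\le N_1^\chi$.

If $R<N_1$ and $\nu<\gamma-\frac12$, then $x\le R$ gives
$$(xR)^{(\nu+\gamma-1/2)/2}\le x^\nu R^{\gamma-1/2}\le N_1^s.$$
In the deterministic version the resulting exponent of $N_1$ is $2s/(s+b-1)\le\chi_{\rm det}$. In the randomized version it is
$$\frac{2s}{s+b-\frac12}=1+\frac{s+\frac12-b}{s+b-\frac12}\le1+\frac{\Delta}{\Delta+b-\frac12}\le\chi_{\rm ran},$$
since $s+\frac12-b\le\Delta\le s$.

Summing over $\mathcal T$, and adding $O(N)$ operations for the dyadic parts, completes the proof. □

## 5 An Adaptive Algorithm for a Prescribed Accuracy

Put $\rho:=1-c_1/c_2$, so that $\|I-c_2^{-1}A\|\le\rho<1$. Fix $P\in\mathbb N$ with $\rho^P\le1/16$. The following is the iteration of [8], with **APPLY** as its multiplication routine. The early, cheap stages are run with higher confidence, which avoids a loss in the operation count.

**Algorithm A** $[\epsilon,\delta]\to\bar u$

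**(i)** Put $\epsilon_i:=2^{-i}\|f\|/c_1$ and $v:=0$. Let $J\ge0$ be the least index with $\epsilon_J\le\epsilon$.

**(ii)** For $i=1,\dots,J$, put $\eta:=c_1\epsilon_i/16$ and $\delta_i:=2^{i-J-1}\delta/P$. Perform $P$ times
$$v\leftarrow v+c_2^{-1}\big(\mathbf{RHS}[\eta]-\mathbf{APPLY}[v,\eta,\delta_i]\big),$$
and then set $v\leftarrow\mathbf{COARSE}[v,\epsilon_i/2]$.

**(iii)** Return $\bar u:=v$.

**Theorem 5.1** *Assume (A1)–(A3) and (N1)–(N3). For every $f\in\ell_2(\nabla)$ and $\epsilon>0$, Algorithm A terminates. With probability at least $1-\delta$, it gives $\|u-\bar u\|\le\epsilon$ and, for every $0<s<\bar s$ with $u\in\mathcal A^s$,*
$$\#\operatorname{supp}\bar u\le C(\|u\|_s/\epsilon)^{1/s},\qquad \#\text{operations}\le C\big(1+(\|u\|_s/\epsilon)^{1/s}\big)\log(2/\delta).$$

**Proof:** Since $\|u\|\le\epsilon_0$, we may assume $J\ge1$. Conditionally on the past, a call of **APPLY** in stage $i$ fails with probability at most $\delta_i$. As $P\sum\delta_i<\delta$, we may work on the event that no call fails.

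Suppose that stage $i$ starts with error at most $\epsilon_{i-1}=2\epsilon_i$. After $m$ steps the error is at most
$$2\rho^m\epsilon_i+\frac{2\eta}{c_2(1-\rho)}=2\rho^m\epsilon_i+\epsilon_i/8.$$
It is therefore at most $3\epsilon_i$ throughout the stage, at most $\epsilon_i/4$ before coarsening, and at most $\epsilon_i$ afterwards. The error bound follows by induction.

Put $N_i:=(\|u\|_s/\epsilon_i)^{1/s}$, and note that $N_i\ge(c_1/c_2)^{1/s}$. Before coarsening we have $\sigma_n(v)\le\sigma_n(u)+\epsilon_i/4$. Hence the coarsened vector has at most $4^{1/s}N_i$ entries. Since $\epsilon_J>\epsilon/2$, this bounds the support of $\bar u$.

Stage $i$ thus starts with $O(N_i)$ entries. By (2.3), an iterate of this stage with $O(N_i)$ entries satisfies $\|v\|_s\le C\|u\|_s$. By Properties 4.2 we also have $\|f\|_s\le C\|u\|_s$. So the next iterate again has $O(N_i)$ entries, and it costs $O(N_i\log(2/\delta_i))$ operations. Since $P$ is fixed, the total cost is at most
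$$C\sum_{i=1}^JN_i\big(\log(2/\delta)+J-i\big)\le CN_J\log(2/\delta).\qquad\square$$

## 6 An Adaptive Algorithm for All Orders

### 6.1 A thresholded iteration

Fix an integer $\kappa\ge2$ such that $\xi:=1+(\kappa-1)^{-1/2}$ satisfies $\xi\rho<1$. Let $H_{\kappa N}$ retain the $\kappa N$ largest entries of a vector. The next lemma is of the type used in [15].

**Lemma 6.1** *If $\#\operatorname{supp}z\le N$, then $\|H_{\kappa N}x-z\|\le\xi\|x-z\|_{(2\kappa N)}$.*

**Proof:** Let $\Lambda$ be the set of the $\kappa N$ retained indices, and put $\Lambda':=\Lambda\cup\operatorname{supp}z$. Then
$$H_{\kappa N}x-z=(x-z)|_{\Lambda'}-x|_{\Lambda'\setminus\Lambda}.$$
The set $\Lambda'\setminus\Lambda$ has at most $N$ elements, and $\Lambda\setminus\operatorname{supp}z$ has at least $(\kappa-1)N$. The entries of $x$ on the first set are no larger in modulus than those on the second, where $x=x-z$. Hence
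$$\|x|_{\Lambda'\setminus\Lambda}\|\le(\kappa-1)^{-1/2}\|(x-z)|_{\Lambda'}\|.$$
Since $\#\Lambda'\le2\kappa N$, the assertion follows. □

In this section put
$$\theta:=\frac{1+\xi\rho}{2},\qquad \epsilon_i:=\theta^i\frac{\|f\|}{c_1},\qquad \eta_i:=\frac{c_2(\theta-\xi\rho)}{2\xi}\,\epsilon_i.$$

**ITERATE** $[N,\delta]\to(v_i)_{i\ge0}$

Start with $v_0:=0$. For $i=0,1,\dots$ perform the following step.

**(i)** Let $f_i$ retain the entries of $f$ of modulus larger than $\eta_i/\sqrt{2\kappa N}$.

**(ii)** Compute $w_i:=\mathbf{TOP}[v_i,2\kappa N,\eta_i,2^{-i-1}\delta]$.

**(iii)** Put $v_{i+1}:=H_{\kappa N}\big(v_i+c_2^{-1}(f_i-w_i)\big)$.

**Properties 6.2** *With probability at least $1-\delta$, the following hold for all $i\ge0$.*

*(i) $\|u-v_i\|\le\epsilon_i+C_0\sigma_N(u)$, where $C_0:=1+\xi/(1-\xi\rho)$.*

*(ii) For every $s>0$ with $u\in\mathcal A^s$, steps $0,\dots,i$ together cost at most*
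$$CZ_i^\chi(\log Z_i)^C\log(2/\delta),\qquad Z_i:=2+N+(\|u\|_s/\epsilon_i)^{1/s}.$$

**Proof:** We work on the event that no call of **TOP** fails. Let $z$ be a best $N$-term approximation of $u$, and let $x$ be the argument of $H_{\kappa N}$ in step $i$. Then
$$x-z=(I-c_2^{-1}A)(v_i-z)+c_2^{-1}A(u-z)+c_2^{-1}\big((f_i-f)+(Av_i-w_i)\big).$$
Both $f_i-f$ and $Av_i-w_i$ are at most $\eta_i$ in $\|\cdot\|_{(2\kappa N)}$. Lemma 6.1 gives
$$\|v_{i+1}-z\|\le\xi\rho\|v_i-z\|+\xi\sigma_N(u)+(\theta-\xi\rho)\epsilon_i.$$
As $\|z\|\le\epsilon_0$, induction yields $\|v_i-z\|\le\epsilon_i+(C_0-1)\sigma_N(u)$. This proves (i).

By (i) and (2.3), $\|v_i\|_s\le C(\|u\|_s+N^s\epsilon_i)$. So the quantity $Z$ in the $i$-th call of **TOP** is at most $CZ_i$.

It remains to count the entries of $f_i$. This needs an argument, since $f$ need not belong to $\mathcal A^s$. Choose an integer $N'$ with
$$2\kappa N\le N'\le CZ_i,\qquad c_2\sigma_{N'}(u)\le\eta_i/2.$$
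Let $z'$ be a best $N'$-term approximation of $u$, so that $\|z'\|_s\le\|u\|_s$. Let $w$ be a successful outcome of $\mathbf{TOP}[z',N',\eta_i/2,1/2]$. This vector is used only in the analysis. It satisfies
$$\#\operatorname{supp}w\le CZ_i^\chi(\log Z_i)^C,\qquad \|f-w\|_{(N')}\le\eta_i.$$
Fewer than $N'$ entries of $f-w$ exceed $\eta_i/\sqrt{N'}$ in modulus. This level is at most the threshold that defines $f_i$. Hence $\#\operatorname{supp}f_i\le\#\operatorname{supp}w+N'$.

Step $i$ therefore costs at most $C(i+1)Z_i^\chi(\log Z_i)^C\log(2/\delta)$. Finally, $\theta^{-i}=\epsilon_0/\epsilon_i\le C\|u\|_s/\epsilon_i$, so $i\le C\log Z_i$. Since $Z_i$ increases with $i$, summation proves (ii). □

### 6.2 Description of the algorithm

The best choice of $N$ depends on the unknown order $s$. We try all dyadic values and compare the results.

**Algorithm B** $[M,\delta]\to\bar u$, for $M\ge2$

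**(i)** Put $J:=\lfloor\log M\rfloor$. For $k=0,\dots,J$, run $\mathbf{ITERATE}[2^k,\delta/(J+1)]$ and interrupt it after $M\log(2/\delta)/(J+1)^2$ operations. Let $x_k$ be the last completed iterate $v_i$, and call $\epsilon_i$ its tolerance.

**(ii)** Let $\bar\epsilon_k$ be the largest of the tolerances of $x_0,\dots,x_k$. Compute
$$\Phi_k:=\bar\epsilon_k+\max_{k\le m\le J}\big(\|x_k-x_m\|-\bar\epsilon_m\big)_+,\qquad \Phi:=\min_k\Phi_k.$$

**(iii)** Return $\bar u:=x_{\hat k}$, where $\hat k$ is the least index with $\Phi_{\hat k}\le4\Phi$.

### 6.3 The main result

**Theorem 6.3** *Assume (A1)–(A3) and (N1)–(N3), and let $f\in\ell_2(\nabla)$ and $M\ge2$. The deterministic version of Algorithm B uses at most $CM$ operations. Its output satisfies*
$$\|u-\bar u\|\le C\sigma_{\lfloor n/(2\kappa)\rfloor}(u),\qquad n:=\#\operatorname{supp}\bar u, \tag{6.1}$$
*and, for every $s>0$ with $u\in\mathcal A^s$,*
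$$\|u-\bar u\|\le C\|u\|_s\,M^{-r_{\rm det}(s)}(\log M)^C. \tag{6.2}$$
*The randomized version uses at most $CM\log(2/\delta)$ operations. With probability at least $1-\delta$ it satisfies (6.1), and (6.2) with $r_{\rm ran}$ in place of $r_{\rm det}$.*

**Proof:** The length of each $x_k$ is bounded by the budget of its run. So the $O((J+1)^2)$ distances in step (ii) can be computed within the stated operation count.

We work on the event that Properties 6.2 hold for all runs. Put $\Sigma_k:=C_0\sigma_{2^k}(u)$. Then $\Sigma_k$ is nonincreasing, $\bar\epsilon_k$ is nondecreasing, and $\|u-x_k\|\le\Sigma_k+\bar\epsilon_k$. It follows that
$$\bar\epsilon_k\le\Phi_k\le2(\Sigma_k+\bar\epsilon_k). \tag{6.3}$$
The index $\hat k$ does not exceed any minimizer of $\Phi_k$. Hence $\bar\epsilon_{\hat k}\le\Phi$ and
$$\|u-\bar u\|\le\Sigma_{\hat k}+\Phi. \tag{6.4}$$

To prove (6.1), first let $\hat k\ge1$. Minimality of $\hat k$ and (6.3) give
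$$4\Phi<\Phi_{\hat k-1}\le2\Sigma_{\hat k-1}+2\Phi.$$
Thus $\Phi<\Sigma_{\hat k-1}$, and (6.4) yields $\|u-\bar u\|\le2\Sigma_{\hat k-1}$. Since $n\le\kappa2^{\hat k}$, this is (6.1). If $\hat k=0$, then $n\le\kappa$, and the error is at most $\Sigma_0+\epsilon_0\le C\sigma_0(u)$.

Next we claim that
$$\|u-\bar u\|\le10(\Sigma_k+\bar\epsilon_k),\qquad 0\le k\le J. \tag{6.5}$$
For $k\le\hat k$ this follows from (6.3) and (6.4). For $k>\hat k$ it follows from (6.3) and
$$\|u-\bar u\|\le\|x_{\hat k}-x_k\|+\Sigma_k+\bar\epsilon_k\le4\Phi+\Sigma_k+2\bar\epsilon_k.$$

Now let $u\in\mathcal A^s$. Let $N=2^k$ be the largest power of two with
$$N^\chi\le c'M(\log M)^{-C'},$$
where $c'$ is small and $C'$ is large. If no such $N\ge1$ exists, then $M$ is bounded by a constant, and (6.2) follows from (6.1).

Otherwise consider the runs $0,\dots,k$. In each of them, a step $i$ with $\epsilon_i>\|u\|_sN^{-s}$ has $Z_i\le4N$. By Properties 6.2(ii) and the choice of $c'$ and $C'$, all such steps are completed before the interruption. Therefore $\bar\epsilon_k\le\|u\|_sN^{-s}$. By (6.5) the error is at most $C\|u\|_sN^{-s}$, which gives the asserted rate $r=s/\chi$. □

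In terms of the original equation this reads as follows.

**Corollary 6.4** *In addition, let the energy space be a Sobolev space $H^{t_0}$, and let $1/\tau=s+1/2$ with $s>0$. Suppose that the basis characterizes $B^{t_0+sd}_\tau(L_\tau(\Omega))$ and that the solution belongs to this space. Then $O(M)$ deterministic operations give an error $O(M^{-r_{\rm det}(s)}(\log M)^C)$ in $H^{t_0}$. At any fixed confidence level, randomization gives the exponent $r_{\rm ran}(s)$. For $s<\bar s$ it gives accuracy $\epsilon$ in $O(\epsilon^{-1/s})$ operations.*

**Proof:** The scaled wavelet coefficients of the solution belong to $\ell_\tau\subset\mathcal A^s$, see [7, §3.1]. Apply Theorems 6.3 and 5.1. □

## 7 Lower Bounds

Let $\mathcal P_s$ be the set of pairs $(A,f)$ such that $A$ satisfies (A1) and (A2) with $c_1=1/2$, $c_2=2$, $c_A=1$, and $\|A^{-1}f\|_s\le1$.

An *$M$-method* is a procedure that knows $f$ completely, inspects at most $M$ adaptively chosen entries of $A$, and returns a vector with at most $M$ nonzero entries. All its other computations are free. Every algorithm that uses $M$ operations in the model of §2.3 is an $M$-method.

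**Theorem 7.1** *Assume (A3), and let $s>0$. There is a $c>0$ such that the following hold for all $M\in\mathbb N$.*

*(i) Every deterministic $M$-method has error at least $cM^{-r_{\rm det}(s)}$ on some member of $\mathcal P_s$.*

*(ii) Every randomized $M$-method has, on some member of $\mathcal P_s$, error at least $cM^{-r_{\rm ran}(s)}$ with probability at least $1/48$.*

**Proof:** Let $\chi$ and $\nu$ be as in (1.2) and (4.3), according to the case considered. If $\chi=1$, take $A=I$ and let $f$ have $2M$ entries equal to $(2M)^{-s-1/2}$. The bound on the length of the output gives the assertion. From now on let $\chi>1$.

*Choice of a block.* For $N\in\mathbb N$ define $(t,R)$ according to which fraction attains the maximum in (1.2):
$$\big(1,\ N\lceil N^{\Delta/g}\rceil\big),\qquad \big(\lceil N^{\Delta/\nu}\rceil,\ N\big),\qquad \big(\lceil N^{s/(s+b-1)}\rceil,\ \lceil N^{s/(s+b-1)}\rceil\big).$$
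The third choice occurs only in (i). In all cases $t\le\min\{N,R\}$ and $tR\sim N^\chi$. Fix $N\sim M^{1/\chi}$ with $tR\ge16M$.

Take $S,T$ from Lemma 2.1, and put
$$\alpha:=c_*t^{-b}(R/t)^{-g},\qquad \vartheta:=t^{-s-1/2},\qquad f:=\vartheta\,\mathbf 1_S,$$
where $c_*\le1/144$ is at most the constant of that lemma. Then $\|f\|_s\le1$. Define
$$\zeta:=\alpha\vartheta\,t\min\{N,R\}^{1/2}\ \text{ in (i)},\qquad \zeta:=\alpha\vartheta\,(tN)^{1/2}\ \text{ in (ii)}.$$
For the first two choices of $(t,R)$ we have $\Delta>0$ and $\zeta=c_*t^{-\nu}R^{-g}N^{1/2}$. For the third, $\zeta=c_*t^{1-b-s}$. In every case
$$\zeta\sim N^{-s}\sim M^{-r(s)}.$$

*The instances.* Let $B$ be supported in $T\times S$, with entries bounded by $\alpha$ and at most $N$ nonzero rows. Put $A:=I+B+B^T$. Since $S\cap T=\emptyset$,
$$\|A-I\|=\|B\|\le\alpha\sqrt{tR}=c_*t^{1-b}(R/t)^{1/2-g}\le1/144.$$
So $A$ satisfies (A1) and (A2) with the required constants. From $Af=f+Bf$ we get $u=f-A^{-1}Bf$, and hence
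$$\|u-f+Bf\|\le\|Bf\|/72. \tag{7.1}$$
The solution is supported on $S$ and the nonzero rows of $B$, so it has at most $2N$ entries. If $\|Bf\|\le12\zeta$, then (2.3) gives $\|u\|_s\le C_2$ with a constant $C_2$. By rescaling $f$, it suffices to find a bad instance with $\|Bf\|\le12\zeta$. We identify the inspection of an entry with that of its transpose.

*Proof of (i).* Run the method with $B=0$, for which the solution is $f$. Since $M\le tR/16$, at least $R/2$ rows of $T\times S$ contain at least $t/2$ uninspected positions. Choose $\min\{N,\lceil R/2\rceil\}$ such rows. Let $B$ equal $\alpha$ at their uninspected positions and zero elsewhere. Then
$$\zeta/\sqrt8\le\|Bf\|\le\zeta,$$
and (7.1) gives $\|u-f\|\ge\zeta/3$. The method returns the same vector for both matrices. So its error is at least $\zeta/6$ for one of them.

*Proof of (ii).* Divide $T$ into $N$ groups of $m:=R/N$ rows. A *cell* consists of the $m$ positions that belong to one group and one column in $S$. In each of the $tN$ cells, independently, place one entry $\pm\alpha$, with uniformly random position and sign. Since $t=1$ or $m=1$, the matrix $B$ has $N$ nonzero rows. Moreover $\mathbb E\|Bf\|^2=\zeta^2$, so
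$$\mathbb P(\|Bf\|>12\zeta)\le1/144. \tag{7.2}$$

Fix the random choices of the method, and assume without loss of generality that it never repeats an inspection. Condition on all cells but one. The probability that the remaining entry is found within the first $\lfloor m/4\rfloor$ inspections of its cell is at most $1/4$. Also, at most $4M/m\le tN/4$ cells receive more than $\lfloor m/4\rfloor$ inspections. The expected number of entries found is therefore at most $tN/2$. By Markov's inequality, with probability at least $1/3$ at least $tN/4$ entries are not found.

On this event, condition on all positions and all answers received. The output $\bar u$ is then fixed, and the signs of the entries not found are independent and uniform. Thus
$$X:=f-Bf-\bar u=x_0+\sum_{i\ge1}\varepsilon_ix_i,$$
with fixed vectors $x_i$, at least $tN/4$ random signs $\varepsilon_i$, and $\|x_i\|=\alpha\vartheta$ for $i\ge1$. Consequently $V:=\mathbb E\|X\|^2\ge\zeta^2/4$, and
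$$\mathbb E\|X\|^4=V^2+2\sum_{i\ne j}\langle x_i,x_j\rangle^2\le3V^2,$$
where the sum includes the index $0$. By the Paley–Zygmund inequality, $\|X\|^2\ge V/2$ with conditional probability at least $1/12$.

Hence $\|X\|\ge\zeta/3$ with probability at least $1/36$. Together with (7.1) and (7.2), this shows that with probability at least $1/36-1/144=1/48$ we have both $\|Bf\|\le12\zeta$ and
$$\|u-\bar u\|\ge\zeta/3-12\zeta/72=\zeta/6.$$
Average over the random choices of the method. Then some fixed $B$ with $\|Bf\|\le12\zeta$ produces this error with probability at least $1/48$. □

**Remark 7.2** By (1.2), $r_{\rm det}(s)<s$ for $s>s^*$, and $r_{\rm ran}(s)<s$ for $s>\bar s$. An optimal solver, interrupted after its stated number of operations, would contradict Theorem 7.1 for such $s$. So, apart from the endpoints, the range (1.1) is the largest possible for deterministic algorithms, and the range of Theorem 5.1 is the largest possible for randomized ones with $\delta<1/48$. These are statements about the whole class. Particular operators may allow more, as recalled in §1.2.

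**Remark 7.3** Algorithm B does not certify its error, and no deterministic method can do so at a rate above $\bar s$. To see this, take $t=1$ and $A=I$ in the construction above, so that $u$ has a single entry. If a method inspects fewer than $R/2$ entries, then filling the other positions of $T\times S$ with $\alpha$ changes the solution by at least $cR^{-\bar s}$ and leaves the output unchanged. A deterministic method that guarantees accuracy $\epsilon$ for all admissible $A$ and all $f$ therefore needs at least $c\epsilon^{-1/\bar s}$ inspections, for small $\epsilon$, even on some one-term solutions. Whether the logarithmic factors in (6.2) can be removed for all $s$ is left open.

## References

[1] D. Achlioptas and F. McSherry, Fast computation of low-rank matrix approximations, J. ACM **54** (2007), Article 9.

[2] M. Bachmayr and I. Voulis, An adaptive stochastic Galerkin method based on multilevel expansions of random fields: convergence and optimality, arXiv:2109.09136.

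[3] M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan, Time bounds for selection, J. Comput. System Sci. **7** (1973), 448–461.

[4] T. Blumensath and M. Davies, Iterative hard thresholding for compressed sensing, Appl. Comput. Harmon. Anal. **27** (2009), 265–274.

[5] V. Braverman, R. Krauthgamer, A. Krishnan and S. Sapir, Near-optimal entrywise sampling of numerically sparse matrices, arXiv:2011.01777.

[6] J. Chen and A. Maleki, Instance optimal sparse recovery from nonlinear observations: a unified framework, arXiv:2609.02120.

[7] A. Cohen, W. Dahmen and R. DeVore, Adaptive wavelet methods for elliptic operator equations: convergence rates, Math. Comp. **70** (2001), 27–75. Statement numbers refer to IMI Preprint 1998:15.

[8] A. Cohen, W. Dahmen and R. DeVore, Adaptive wavelet methods II: beyond the elliptic case, Found. Comput. Math. **2** (2002), 203–245.

[9] W. Dahmen, H. Harbrecht and R. Schneider, Adaptive methods for boundary integral equations: complexity and convergence estimates, Math. Comp. **76** (2007), 1243–1274.

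[10] R. DeVore and V. Temlyakov, Nonlinear approximation by trigonometric sums, J. Fourier Anal. Appl. **2** (1995), 29–48.

[11] E. Gagliardo, On integral transformations with positive kernel, Proc. Amer. Math. Soc. **16** (1965), 429–434.

[12] T. Gantumur, H. Harbrecht and R. Stevenson, An optimal adaptive wavelet method without coarsening of the iterands, Math. Comp. **76** (2007), 615–629.

[13] A. Goldenshluger and O. Lepski, Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, Ann. Statist. **39** (2011), 1608–1632.

[14] S. Heinrich, Monte Carlo complexity of global solution of integral equations, J. Complexity **14** (1998), 151–175.

[15] P. Jain, A. Tewari and P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, Advances in Neural Information Processing Systems **27** (2014).

[16] R. Kyng, K. Luh and Z. Song, Four deviations suffice for rank 1 matrices, Adv. Math. **375** (2020); arXiv:1901.06731.

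[17] A. Marcus, D. Spielman and N. Srivastava, Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem, Ann. of Math. **182** (2015), 327–350.

[18] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics 1349, Springer, 1988.

[19] R. Stevenson, On the compressibility of operators in wavelet coordinates, SIAM J. Math. Anal. **35** (2004), 1110–1132.

[20] R. Stevenson, Adaptive wavelet methods for solving operator equations: an overview, in: *Multiscale, Nonlinear and Adaptive Approximation*, Springer, 2009, 543–597.

[21] R. Stevenson, Adaptive wavelet methods for linear and nonlinear least-squares problems, Found. Comput. Math. **14** (2014), 237–283.

[22] J. Weare and R. Webber, Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver, arXiv:2309.17270.

[23] *Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$*, preprint, arXiv:2612.13781.
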